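# A Constant-Factor Convex Relaxation for Energy Storage in Resistive Power Networks with Random Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—How far can batteries of given sizes reduce the transmission loss that random demand causes in a power network? We answer this up to a constant factor for every resistive network and every placement of lossless batteries, when the loss is quadratic and there are no voltage or line limits. The demand fluctuation is a sum of separately observed first-order autoregressive processes, with subgaussian innovations and arbitrary spatial covariances. We first relax the battery limits to hold in mean square. This gives an explicit lower bound on the long-run loss, valid even with perfect forecasts. We then decompose the problem over time scales and construct a causal controller that obeys the limits exactly and attains the bound within a factor depending only on the subgaussian parameter. The factor is large, but it is independent of the network, the battery sizes and the correlations. For bounded demand under a loading condition, the result extends to the exact nonlinear power flow equations.**

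## I. INTRODUCTION

Batteries average a fluctuating demand over time, and transmission lines average it over space. Lou and Tan [1] asked how much a large network can gain by optimizing the two together. For resistive networks with known demand and load over-satisfaction, they showed that the dynamic Optimal Power Flow (OPF) problem has an exact convex relaxation. This solves each given instance. It does not say how the loss depends on the network and the batteries, or what remains of the gain when demand cannot be predicted.

With random demand, the problem is one of stochastic control with a hard state constraint at every bus. For one bus with Brownian input, Lifshits and Setterqvist [2] showed that the causal and clairvoyant costs differ by a constant factor. Zocca and Zwart [3] studied the heat loss in networks with one or two batteries, and left an arbitrary number of batteries for future work. Qin et al. [4] gave an online policy for general storage networks, with an additive suboptimality bound.

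The closest work is that of Kanoria, Montanari, Tse and Zhang [5]. They replaced the battery limits by quadratic penalties, and observed that storage adds a time dimension to the grid. Their cost is backup generation plus line overload. They showed that the resulting linear controller is near-optimal on one- and two-dimensional grids in certain asymptotic regimes, neglecting logarithmic factors.

A linear controller driven by Gaussian noise eventually overfills every battery. The overflow must then travel through the network, possibly much farther than the controller would have sent it. We show that a nonlinear controller avoids overflow at only a constant-factor cost, with no logarithm of the network size. Our contributions are as follows:

1) For quadratic loss and the demand model of Section II, we determine the minimum loss due to fluctuations on every resistive network, up to a constant factor. The formula is a concave maximization involving the Green function of a space-time network. The same formula holds with and without forecasts, for the same batteries (Theorem 1).
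2) We extend this to the exact power flow equations, for bounded demand and bus ratings that satisfy a loading condition (Theorem 2).
3) For independent demands and equal, sufficiently large batteries on networks with delocalized modes, we show that storage replaces $\operatorname{tr}\mathbf Y^{-1}$ by $\operatorname{tr}\mathbf Y^{-1/2}$ as the quantity governing the loss, where $\mathbf Y$ is the admittance matrix. This gives tight orders for feeders and grids (Corollary 2).

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Consider a connected network with buses $0,1,\dots,N$ and line conductances $y_{ij}=y_{ji}\ge0$. Bus $0$ represents all sources and is held at voltage $1$. The $N\times N$ admittance matrix has entries $Y_{ii}=\sum_{j\ne i}y_{ij}$, where the sum includes $j=0$, and $Y_{ij}=-y_{ij}$. Let $\mathbf R=\mathbf Y^{-1}$ and $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. Inequalities, products and quotients of vectors are entrywise. We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

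In slot $t$ the net demand is $\bar d+\xi(t)$, where $\xi$ has mean zero, and the buses withdraw $\bar d+p(t)$ from the network. Entries may have either sign. Bus $i$ has a lossless battery of capacity $2B_i\ge0$, whose level $b_i$ is measured from half charge:

$$b(t+1)=b(t)+p(t)-\xi(t),\qquad b(1)=0, \tag{1}$$

$$b(t)\in\mathbb B:=\{z:|z_i|\le B_i\ \ \forall i\}. \tag{2}$$

The fluctuation is a sum $\xi=\sum_{k=1}^K\xi^k$ of independent stationary components, such as wind, solar and load. For $t\in\mathbb Z$,

$$\xi^k(t)=(1-\Omega_k)\,\xi^k(t-1)+\Omega_k\,e^k(t),\qquad 0<\Omega_k\le1. \tag{3}$$

The innovations $e^k(t)$ are i.i.d. in $t$, with mean zero and an arbitrary covariance matrix $\mathbf Q_k$. The case $K=1$, $\Omega_1=1$ is i.i.d. demand. We assume that for some $\gamma\ge1$,

$$\mathbb E\,u(e^k)\le\mathbb E\,u(\gamma Z^k)\quad\text{for all convex }u,\qquad Z^k\sim\mathcal N(0,\mathbf Q_k). \tag{4}$$

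Gaussian innovations have $\gamma=1$. By [6, Theorem 1.1], (4) holds with $\gamma$ an absolute constant times $\alpha$ whenever $\mathbb P(|\langle v,e^k\rangle|>\alpha s\|v\|_{\mathbf Q_k})\le2e^{-s^2/2}$ for all $v$ and $s\ge0$.

To second order, the transmission loss is $\|\bar d+p\|_{\mathbf R}^2$. By (1) and (2), $\sum_{t\le T}\mathbb Ep(t)$ is bounded. The long-run loss is therefore $\|\bar d\|_{\mathbf R}^2$, which storage cannot change, plus the objective of the following problem:

$$\begin{aligned}&\text{minimize}\quad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|p(t)\|_{\mathbf R}^2\\&\text{subject to}\quad (1),\ (2).\end{aligned} \tag{5}$$

Let $J_{\rm off}(B)$ be the infimum over all schedules, which may use the entire future. Let $J_{\rm on}(B)$ be the infimum over causal schedules, in which $p(t)$ depends only on the values $\xi^k(s)$ with $s\le t$. Unlike [1], problem (5) has exact power balance, and it has no voltage, generation or rate limits.

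## III. CONVEX RELAXATION AND DECOMPOSITION

### A. Mean-square relaxation

Relax (2) to $\mathbb Eb_i(t)^2\le B_i^2$, and attach a multiplier $1/c_i>0$ to this constraint. Put $\mathbf C=\operatorname{diag}(c)$ and $s(\omega)=4\sin^2(\omega/2)$. The spectral density of $\xi$ is

$$\mathbf S(\omega)=\sum_k\frac{\Omega_k^2}{\Omega_k^2+(1-\Omega_k)s(\omega)}\,\mathbf Q_k .$$

Define

$$F(c)=\frac1\pi\int_0^\pi\operatorname{tr}\big[\mathbf S(\omega)(\mathbf Y+s(\omega)\mathbf C)^{-1}\big]d\omega,\qquad A(c)=\sum_i\frac{B_i^2}{c_i},$$

$$\Phi(B)=\sup_{c>0}\ \{F(c)-A(c)\}. \tag{6}$$

This is a concave maximization in the variables $1/c_i$, because for $s>0$,

$$h^\top(\mathbf Y+s\mathbf C)^{-1}h=\min_z\Big\{\|h-z\|_{\mathbf R}^2+\sum_i\frac{z_i^2}{sc_i}\Big\}. \tag{7}$$

*Theorem 1:* For every network, all $B\ge0$ and all demands satisfying (3) and (4),

$$\Phi(B)\le J_{\rm off}(B)\le J_{\rm on}(B)\le C_0\gamma^4\,\Phi(B),$$

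where $C_0$ is an absolute constant. One may take $C_0=2\cdot10^8$.

*Remark 1:* Take one copy of the network for each slot, and join consecutive copies of bus $i$ by a conductance $c_i$. For demand that is independent over buses and slots, $F(c)$ is the sum over $i$ of the variance at bus $i$ times its effective resistance to the sources in this space-time network. We have not tried to optimize $C_0$.

The lower bound is weak duality.

*Lemma 1:* If a schedule satisfies (1) and $\mathbb Eb_i(t)^2\le B_i^2$ for all $i,t$, then $\liminf_T T^{-1}\sum_{t\le T}\mathbb E\|p(t)\|_{\mathbf R}^2\ge\Phi(B)$.

*Proof:* Let $\lambda$ be the stationary process obtained from $\xi$ by the noncausal filter $(\mathbf Y+s(\omega)\mathbf C)^{-1}$. Put $\dot\lambda(t)=\lambda(t)-\lambda(t-1)$. By Parseval's identity,

$$\mathbb E\langle\lambda,\xi\rangle=\mathbb E\|\lambda\|_{\mathbf Y}^2+\mathbb E\|\dot\lambda\|_{\mathbf C}^2=F(c).$$

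We have $\|p\|_{\mathbf R}^2\ge2\langle\lambda,p\rangle-\|\lambda\|_{\mathbf Y}^2$. Substitute (1) and sum by parts:

$$\sum_{t\le T}\mathbb E\|p\|_{\mathbf R}^2\ge\sum_{t\le T}\mathbb E\big[2\langle\lambda,\xi\rangle-\|\lambda\|_{\mathbf Y}^2-2\langle\dot\lambda,b\rangle\big]-O(1).$$

Since $2\mathbb E\langle\dot\lambda,b\rangle\le\mathbb E\|\dot\lambda\|_{\mathbf C}^2+A(c)$, each summand is at least $F(c)-A(c)$. ■

*Lemma 2:* For all $m,\theta\ge1$,

$$F(c)\le\frac\pi2\Big(m\Phi(B)+\frac{A(c)}m\Big),\qquad \Phi(B/\theta)\le3\theta^2\Phi(B).$$

*Proof:* For $\omega\in[0,\pi]$ put $\omega'=2\omega/(\pi m)$. Then $s(\omega)\ge m^2s(\omega')$ and $\mathbf S(\omega)\preceq\mathbf S(\omega')$. Changing variables gives $F(c)\le(\pi m/2)F(m^2c)$, and (6) gives $F(m^2c)\le\Phi(B)+A(c)/m^2$. The second claim follows from the first with $m=\pi\theta^2/2$. ■

### B. Decomposition over time scales

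Assume for now that all $B_i>0$, and fix $c>0$. Give battery $i$ the following response to a price $\mu\in\mathbb R$:

$$g_i(\mu)=B_i\operatorname{sgn}(\mu)\Big[1-\big(1+3c_i|\mu|/B_i\big)^{-1/3}\Big].$$

This is an increasing $C^1$ bijection onto $(-B_i,B_i)$, with

$$g_i'(\mu)=c_i\big(1+3c_i|\mu|/B_i\big)^{-4/3}.$$

Let $\Gamma_i(\mu)=\int_0^\mu g_i$ and $\varphi(z)=\sum_i\Gamma_i^*(z_i)$, where $*$ denotes the convex conjugate. The function $\varphi$ is a barrier for $\mathbb B$.

For each frequency $\omega\in(0,1]$, consider a static OPF problem with this battery cost, together with its dual:

$$\begin{aligned}U_\omega(x)&=\min_z\Big\{\tfrac12\|x-z\|_{\mathbf R}^2+\omega^{-2}\varphi(z)\Big\}\\&=\max_\lambda\Big\{\langle x,\lambda\rangle-\tfrac12\|\lambda\|_{\mathbf Y}^2-\omega^{-2}\sum_i\Gamma_i(\omega^2\lambda_i)\Big\}.\end{aligned} \tag{8}$$

The optimizers $z_\omega,\lambda_\omega$ are determined by

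$$\mathbf Y\lambda_\omega+z_\omega=x,\qquad z_{\omega,i}=g_i(\mu_{\omega,i}),\qquad\mu_\omega:=\omega^2\lambda_\omega. \tag{9}$$

By the implicit function theorem, $\lambda_\omega$ is $C^1$ in $(\omega,x)$, up to and including $\omega=0$. Moreover $\nabla U_\omega=\lambda_\omega$, and

$$\nabla^2U_\omega(x)=\big(\mathbf Y+\omega^2\operatorname{diag}g_i'(\mu_{\omega,i})\big)^{-1}\preceq\mathbf R. \tag{10}$$

We add up the time scales:

$$W(x)=\int_0^1U_\omega(x)\,d\omega,\qquad\mathcal T(x)=\min_{z\in\mathbb B}\Big\{W(z)+\tfrac14\|z-x\|_{\mathbf R}^2\Big\}.$$

Both functions are finite and convex. The function $W$ is $C^2$ and nonnegative, with $W(0)=0$ and $\nabla^2W\preceq\mathbf R$.

---
*Algorithm 1: Storage control for an i.i.d. fluctuation $\eta$*

In slot $t$:
1) Observe $\eta(t)$ and set $x=b(t)-\eta(t)$.
2) Let $b(t+1)$ be the minimizer in the definition of $\mathcal T(x)$.
3) Withdraw $p(t)=b(t+1)-x$.

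---

*Remark 2:* The construction is a nonlinear version of the resolvent formula for the square root of an operator [7], with Moreau envelopes in place of resolvents. The limits (2) hold by construction. Only the loss has to be bounded.

### C. Three estimates

The first estimate shows that the prices at different time scales do not cancel.

*Lemma 3:* For all $x$, $\ \mathcal T(x)\le W(x)-\frac12U_1(x)$.

*Proof:* Let $\omega'\le\omega$. The primal problem at $\omega'$ puts more weight on $\varphi$, so $\varphi(z_{\omega'})\le\varphi(z_\omega)$. Since $\nabla\varphi(z_\omega)=\mu_\omega$, convexity and (9) give

$$\langle\lambda_\omega,\mathbf Y(\lambda_{\omega'}-\lambda_\omega)\rangle=\omega^{-2}\langle\mu_\omega,z_\omega-z_{\omega'}\rangle\ge\omega^{-2}\big(\varphi(z_\omega)-\varphi(z_{\omega'})\big)\ge0.$$

Next, $\omega^2U_\omega=\max_\mu\{\langle x,\mu\rangle-\|\mu\|_{\mathbf Y}^2/(2\omega^2)-\sum_i\Gamma_i(\mu_i)\}$. This tends to $0$ as $\omega\to0$, and by the envelope theorem its derivative in $\omega$ is $\omega\|\lambda_\omega\|_{\mathbf Y}^2$. Hence

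$$\|\nabla W\|_{\mathbf Y}^2=2\int_0^1\!\!\int_0^\omega\langle\lambda_\omega,\mathbf Y\lambda_{\omega'}\rangle\,d\omega'd\omega\ge2\int_0^1\omega\|\lambda_\omega\|_{\mathbf Y}^2d\omega=2U_1(x).$$

The point $\bar z=\int_0^1z_\omega d\omega=x-\mathbf Y\nabla W(x)$ lies in $\mathbb B$, and $\|\bar z-x\|_{\mathbf R}^2=\|\nabla W\|_{\mathbf Y}^2$. As $\nabla^2W\preceq\mathbf R$, we have $W(\bar z)\le W(x)-\frac12\|\nabla W\|_{\mathbf Y}^2$. Thus $\mathcal T(x)\le W(x)-\frac14\|\nabla W\|_{\mathbf Y}^2$, and the claim follows. ■

A battery near its limit responds less to price. We measure this, in the worst case over time scales, by

$$M_i(x)=\sup_{0<\omega\le1}\frac{c_i}{g_i'(\mu_{\omega,i})}\in[1,\infty).$$

The second estimate is a maximal inequality. Its proof adapts Garsia's proof of Hopf's maximal ergodic theorem [8].

*Lemma 4:* For all $x$, $\ \displaystyle\sum_i\frac{B_i^2}{c_i}\big(\sqrt{M_i(x)}-3\big)\le48\,U_1(x)$.

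*Proof:* Let $\mu_i^+=\sup_\omega\max(\mu_{\omega,i},0)$. Fix a level $\theta>0$, and put

$$v_i=\sup_\omega\ (\lambda_{\omega,i}-\theta\omega^{-2})_+,\qquad E=\{i:v_i>0\}=\{i:\mu_i^+>\theta\}.$$

For $i\in E$, the supremum is attained at some $\omega$, because $\lambda_\omega$ is bounded and continuous in $\omega$. For this $\omega$ we have $\mu_{\omega,i}>\theta$. The vector $v-\lambda_\omega+\theta\omega^{-2}\mathbf 1$ is nonnegative and vanishes at $i$. Since the off-diagonal entries of $\mathbf Y$ are nonpositive,

$$(\mathbf Yv)_i\le(\mathbf Y\lambda_\omega)_i-\theta\omega^{-2}y_{i0}\le x_i-g_i(\theta)-\theta y_{i0}. \tag{11}$$

The vector $v-(\mu^+-\theta\mathbf 1)_+$ is nonnegative and supported on $E$. Also $\mathbf Y\mathbf 1_E\ge0$ on $E$. Summing (11) over $E$ therefore gives

$$\sum_{i\in E}(x_i-g_i(\theta))\ge\mathbf 1_E^\top\mathbf Y\max(\mu^+,\theta\mathbf 1).$$

Integrate over $\theta>0$. On the right, a line with $i,j\ge1$ and $\mu_i^+>\mu_j^+$ contributes

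$$y_{ij}\int_{\mu_j^+}^{\mu_i^+}(\mu_i^+-\theta)\,d\theta=\tfrac12y_{ij}(\mu_i^+-\mu_j^+)^2,$$

and a line to bus $0$ contributes $y_{i0}(\mu_i^+)^2$. Hence

$$\langle x,\mu^+\rangle-\sum_i\Gamma_i(\mu_i^+)\ge\tfrac12\|\mu^+\|_{\mathbf Y}^2.$$

Now test the dual problem in (8) at $\omega=1$ with $\lambda=\mu^+/2$. This gives

$$U_1(x)\ge\sum_iq_i(\mu_i^+),\qquad q_i(\mu):=\tfrac12\Gamma_i(\mu)-\Gamma_i(\mu/2)\ge0. \tag{12}$$

For $\mu\ge0$ put $\beta=3c_i\mu/B_i$. Since $g_i$ is concave on $[0,\infty)$,

$$\begin{aligned}q_i(\mu)&=\frac12\int_0^\mu\big(g_i(\nu)-g_i(\nu/2)\big)d\nu\ge\frac14\int_0^\mu\nu g_i'(\nu)\,d\nu\\&=\frac{B_i^2}{36c_i}\int_0^\beta\frac{\nu\,d\nu}{(1+\nu)^{4/3}}\ge\frac{B_i^2}{24c_i}\big((1+\beta)^{2/3}-3\big).\end{aligned}$$

Replacing $x$ by $-x$ shows that (12) also holds for $\mu_i^-=\sup_\omega\max(-\mu_{\omega,i},0)$. At $\mu=\max(\mu_i^+,\mu_i^-)$ we have $(1+\beta)^{2/3}=\sqrt{M_i}$. Adding the two versions of (12) proves the lemma. ■

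The third estimate bounds the curvature of $W$. Put $\mathbf G_\omega=(\mathbf Y+\omega^2\mathbf C)^{-1}$. For a vector $h$, let

$$\rho(\omega,h)=\arg\min\{\rho^\top\mathbf G_\omega^{-1}\rho:\ \rho\ge|\mathbf G_\omega h|\}.$$

This is the reduced function of potential theory [9]. It is continuous in $(\omega,h,c)$. Given a covariance matrix written as $\mathbf Q=\sum_lh_lh_l^\top$, define

$$f=\int_0^1\operatorname{tr}(\mathbf Q\mathbf G_\omega)\,d\omega,\qquad a_i=\sum_l\int_0^1\omega^2c_i\,\rho_i(\omega,h_l)^2\,d\omega. \tag{13}$$

*Lemma 5:* We have $\sum_ia_i\le f$, and for all $x$,

$$\operatorname{tr}\big(\mathbf Q\nabla^2W(x)\big)\le f+8\sum_ia_i\big(\sqrt{M_i(x)}-1\big).$$

*Proof:* Fix $\omega$ and $h$. Write $\mathbf L=\mathbf G_\omega^{-1}$, $\lambda=\mathbf G_\omega h$ and $\rho=\rho(\omega,h)$. By minimality and the sign pattern of $\mathbf L$,

$$\omega^2\|\rho\|_{\mathbf C}^2\le\|\rho\|_{\mathbf L}^2\le\|\,|\lambda|\,\|_{\mathbf L}^2\le\|\lambda\|_{\mathbf L}^2=h^\top\mathbf G_\omega h.$$

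This proves the first claim.

The optimality conditions for $\rho$ give $\mathbf L\rho\ge0$. Let $\Delta\ge0$ be diagonal, so that $(\mathbf L+\Delta)^{-1}$ is nonnegative. Then

$$|(\mathbf L+\Delta)^{-1}\Delta\lambda|\le(\mathbf L+\Delta)^{-1}\Delta\rho=\rho-(\mathbf L+\Delta)^{-1}\mathbf L\rho\le\rho.$$

Since $(\mathbf L+\Delta)^{-1}h=\lambda-(\mathbf L+\Delta)^{-1}\Delta\lambda$, we obtain

$$|(\mathbf G_\omega^{-1}+\Delta)^{-1}h|\le2\rho(\omega,h). \tag{14}$$

For $m\ge1$ let

$$\mathbf P_m(\omega)=\big(\mathbf Y+\omega^2\operatorname{diag}(c_i/\min(M_i,m))\big)^{-1}.$$

Then $\mathbf P_1=\mathbf G_\omega$, and (10) gives $\nabla^2U_\omega\preceq\mathbf P_m$ once $m\ge\max_iM_i$. With $\tilde\omega=\omega/\sqrt m$, the matrix $\mathbf P_m^{-1}-\mathbf G_{\tilde\omega}^{-1}$ is diagonal and nonnegative. By (14), for all but finitely many $m$,

$$\frac{d}{dm}h^\top\mathbf P_mh=\sum_{i:M_i>m}\frac{\omega^2c_i}{m^2}(\mathbf P_mh)_i^2\le\frac4m\sum_{i:M_i>m}\tilde\omega^2c_i\,\rho_i(\tilde\omega,h)^2.$$

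Sum over $h=h_l$ and integrate over $\omega\in(0,1)$, using $d\omega=\sqrt m\,d\tilde\omega$. The result is at most $4m^{-1/2}\sum_{i:M_i>m}a_i$. Integrating over $m\ge1$ completes the proof. ■

### D. Performance of Algorithm 1

*Proposition 1:* Let $\eta(t)$ be i.i.d., with $\mathbb Eu(\eta)\le\mathbb Eu(Z)$ for all convex $u$, where $Z\sim\mathcal N(0,\mathbf Q)$. Suppose that

$$768\,a_i\le B_i^2/c_i\qquad\forall i. \tag{15}$$

Then for every $T$, Algorithm 1 satisfies $T^{-1}\sum_{t\le T}\mathbb E\|p(t)\|_{\mathbf R}^2\le4f+A(c)/12$.

*Proof:* Lemmas 4 and 5, together with (15), give

$$\operatorname{tr}(\mathbf Q\nabla^2W(x))\le f+\tfrac1{48}A(c)+\tfrac12U_1(x). \tag{16}$$

We want to apply (16) and Lemma 3 at the same random point. For this we use an exponential time, as in Stein's method for the Laplace distribution [10].

Let $\tau$ be exponential with mean $1$ and independent of $Z$, and put $\zeta=2\sqrt{\tau/\pi}\,Z$. Then $\mathbb E[\zeta\mid Z]=Z$. By Jensen's inequality and symmetry, $\mathbb Eu(-\eta)\le\mathbb Eu(\zeta)$ for all convex $u$.

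Fix $b$, and let $n(r)=\mathbb EW(b+2\sqrt{r/\pi}\,Z)$. The heat equation gives

$$n'(r)=\tfrac2\pi\,\mathbb E\operatorname{tr}\big(\mathbf Q\nabla^2W(b+2\sqrt{r/\pi}\,Z)\big).$$

Integration by parts gives $\mathbb En(\tau)-n(0)=\mathbb En'(\tau)$. Using (16) and $2/\pi<1$,

$$\mathbb EW(b+\zeta)\le W(b)+f+\tfrac1{48}A(c)+\tfrac12\mathbb EU_1(b+\zeta).$$

The convexity of $\mathcal T$ and Lemma 3 now yield

$$\mathbb E\mathcal T(b-\eta)\le\mathbb E\mathcal T(b+\zeta)\le W(b)+f+\tfrac1{48}A(c). \tag{17}$$

In Algorithm 1, $\frac14\|p(t)\|_{\mathbf R}^2+W(b(t+1))=\mathcal T(b(t)-\eta(t))$, and $\eta(t)$ is independent of $b(t)$. Apply (17) and sum over $t$, using $W(b(1))=0$ and $W\ge0$. ■

### E. Proof of Theorem 1

Lemma 1 gives the first inequality, and the second is immediate. For the third, write $\Phi=\Phi(B)$. If $\Phi=0$, then Lemma 2 with $m\to\infty$ gives $F=0$, so $\xi=0$. Assume $\Phi>0$, and assume first that all $B_i>0$.

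*Step 1: Reduction to i.i.d. demand.* Fix $c>0$. For $\omega\le\Omega_k$, the coefficient of $\mathbf Q_k$ in $\mathbf S(\omega)$ is at least $1/2$. Since $s(\omega)\le\omega^2$,

$$\hat F:=\sum_k\int_0^{\Omega_k}\operatorname{tr}(\mathbf Q_k\mathbf G_\omega)\,d\omega\le2\pi F(c).$$

Let $\mathbf H_k=\Omega_k^2\mathbf C\mathbf G_{\Omega_k}$, so that $\mathbf I-\mathbf H_k=\mathbf Y\mathbf G_{\Omega_k}$. Draw the part $p'=\sum_k(\mathbf I-\mathbf H_k)\xi^k$ directly from the network. We have $\operatorname{Cov}\xi^k\preceq\Omega_k\mathbf Q_k$ and $\mathbf G_\omega\mathbf Y\mathbf G_\omega\preceq\mathbf G_\omega$, so

$$\mathbb E\|p'\|_{\mathbf R}^2\le\sum_k\Omega_k\operatorname{tr}(\mathbf Q_k\mathbf G_{\Omega_k})\le\hat F. \tag{18}$$

The remaining demand is an average of i.i.d. sequences. To see this, let $D_k$ be independent auxiliary delays with $\mathbb P(D_k=j)=\Omega_k(1-\Omega_k)^j$ for $j\ge0$, and put

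$$\eta_D(t)=\sum_k\mathbf H_ke^k(t-D_k).$$

By (3), averaging $\eta_D(t)$ over $D$ gives $\sum_k\mathbf H_k\xi^k(t)$. For each fixed $D$, the sequence $\eta_D$ is i.i.d., and $\eta_D(t)$ is known at time $t$. By (4) and independence, it satisfies the convex-order hypothesis of Proposition 1 with

$$\mathbf Q=\gamma^2\sum_k\mathbf H_k\mathbf Q_k\mathbf H_k^\top.$$

We take the vectors $h_l$ to be the columns of the matrices $\gamma\mathbf H_k\mathbf Q_k^{1/2}$.

Run Algorithm 1 on each $\eta_D$, average the resulting levels and withdrawals over $D$, and add $p'$ to the withdrawal. This schedule is causal and satisfies (1) and (2). If (15) holds, then Jensen's inequality, (18) and Proposition 1 give

$$J_{\rm on}(B)\le2\hat F+8f+A(c)/6. \tag{19}$$

To bound $f$, diagonalize $\mathbf C^{-1/2}\mathbf Y\mathbf C^{-1/2}$. For an eigenvalue $\nu$ and $\Omega=\Omega_k$,

$$\int_0^\infty\frac{\Omega^4\,d\omega}{(\nu+\Omega^2)^2(\nu+\omega^2)}\le\int_0^\Omega\frac{d\omega}{\nu+\omega^2}+\frac{\Omega}{\nu+\Omega^2}\le2\int_0^\Omega\frac{d\omega}{\nu+\omega^2}.$$

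Thus $\int_0^1\mathbf H_k^\top\mathbf G_\omega\mathbf H_k\,d\omega\preceq2\int_0^{\Omega_k}\mathbf G_\omega\,d\omega$, and so

$$f\le2\gamma^2\hat F\le4\pi\gamma^2F(c). \tag{20}$$

*Step 2: Choice of $c$.* Let $m=3072\pi^2\gamma^2$. Parametrize $c$ by $u_i=B_i^2/c_i$, so that $A(c)=\sum_iu_i$. Consider the compact convex set

$$\Big\{u:\ u_i\ge\Phi/N\ \ \forall i,\quad\sum_iu_i\le(m^2+2)\Phi\Big\}$$

and the continuous map $u\mapsto u'$ given by $u_i'=768\,a_i(c)+\Phi/N$. By Lemma 5, (20) and Lemma 2,

$$\sum_iu_i'\le768f+\Phi\le\frac m2\Big(m\Phi+\frac{A(c)}m\Big)+\Phi\le(m^2+2)\Phi.$$

The map therefore sends the set into itself, and it has a fixed point by Brouwer's theorem. At the fixed point, (15) holds and $A(c)\le(m^2+2)\Phi$. Lemma 2 then gives $F(c)\le4m\Phi$. By (19) and (20),

$$J_{\rm on}(B)\le\big(144\pi\gamma^2m+(m^2+2)/6\big)\Phi\le2\cdot10^8\gamma^4\Phi.$$

*Step 3: Buses without storage.* Replace each $B_i=0$ by $\epsilon>0$. This does not increase $\Phi$. Run the controller above, but let those buses draw their demand directly from the network. Each withdrawal changes by at most $2\epsilon$. Letting $\epsilon\to0$ completes the proof. ■

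*Remark 3:* Step 2 is an existence argument. It can be replaced by a concave maximization when the demand is i.i.d., $\mathbf Q_1$ has nonnegative entries and all $B_i>0$. Take $\eta=\xi$, $\mathbf Q=\gamma^2\mathbf Q_1$ and $w_i=1/c_i$. Since $0\le\mathbf P_m(\omega)\le\mathbf G_{\tilde\omega}$ entrywise, Lemma 5 holds with

$$a_i=\int_0^1\omega^2c_i(\mathbf G_\omega\mathbf Q\mathbf G_\omega)_{ii}\,d\omega=w_i\frac{\partial f}{\partial w_i}.$$

Maximize $768f-\sum_iB_i^2w_i$ subject to $w_i\ge\Phi/(NB_i^2)$. The optimality conditions give (15) and $A(c)\le768f+\Phi$. As in Step 2, the latter implies $A(c)\le(m^2+2)\Phi$.

## IV. EXACT POWER FLOW VIA MARGINAL PRICES

We now remove the quadratic approximation. A withdrawal $P$ produces voltages $V$ and a loss $\ell(P)$ satisfying

$$P=V\cdot\mathbf Y(\mathbf 1-V),\qquad\ell(P)=\|\mathbf 1-V\|_{\mathbf Y}^2,$$

where the product is entrywise. Suppose that the buses have ratings $\bar P\ge0$ with

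$$\|\mathbf R\bar P\|_\infty\le3/16. \tag{21}$$

This is the usual form of solvability condition, whose critical value is $1/4$ [11].

For $|P|\le\bar P$, the map $V\mapsto\mathbf 1-\mathbf R(P/V)$ sends $[\frac34,\frac54]^N$ into itself and is a contraction with factor $1/3$. Its fixed point is the operating point, and it depends smoothly on $P$.

*Lemma 6:* Under (21), $\frac18\mathbf R\preceq\nabla^2\ell(P)\preceq29\,\mathbf R$ for all $|P|\le\bar P$.

*Proof:* Let $\mathbf X=\operatorname{diag}(V)\mathbf Y\operatorname{diag}(V)$. Let $\tilde{\mathbf Y}$ be the admittance matrix for the conductances $\tilde y_{ij}=y_{ij}V_iV_j$, where $V_0=1$. Comparing entries gives $\tilde{\mathbf Y}=\mathbf X+\operatorname{diag}P$. A voltage perturbation $V'=-Vz$ changes $P$ by $\Lambda z$, where $\Lambda=\mathbf X-\operatorname{diag}P$.

The spectral radius of $\mathbf R\operatorname{diag}(|P|/V^2)$ is at most $1/3$, so $\pm\operatorname{diag}P\preceq\mathbf X/3$. Hence

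$$\tfrac12\tilde{\mathbf Y}\preceq\Lambda\preceq2\tilde{\mathbf Y},\qquad\tfrac9{16}\mathbf Y\preceq\tilde{\mathbf Y}\preceq\tfrac{25}{16}\mathbf Y. \tag{22}$$

The total generation is $\ell+\mathbf 1^\top P=\mathbf 1^\top\mathbf Y(\mathbf 1-V)$. Its gradient in $P$ is the marginal price $\psi$, which satisfies $\Lambda\psi=V\cdot\mathbf Y\mathbf 1$. Equivalently, $u=\psi V$ solves $u=\mathbf 1+\mathbf R(Pu/V^2)$. Thus $\|u-\mathbf 1\|_\infty\le1/2$, and $2/5\le\psi_i\le2$.

Move $P$ along a line with direction $h=\Lambda z$. Differentiating the power flow equation twice shows that its linearization maps $V''$ to $2V'\cdot\mathbf YV'$. Generation is affine in $V$, so

$$h^\top\nabla^2\ell\,h=2\sum_i\psi_iV_i'(\mathbf YV')_i=2(\psi z)^\top(\tilde{\mathbf Y}-\operatorname{diag}P)z.$$

Put $\psi_0=1$ and $z_0=0$. Expanding over the lines,

$$2(\psi z)^\top\tilde{\mathbf Y}z=\sum_{0\le i<j}\tilde y_{ij}(\psi_i+\psi_j)(z_i-z_j)^2+\sum_iz_i^2\sum_{j\ge0}\tilde y_{ij}(\psi_i-\psi_j).$$

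The price equation says that the last inner sum equals $2P_i\psi_i$. The diagonal terms therefore cancel, and

$$\tfrac45\|z\|_{\tilde{\mathbf Y}}^2\le h^\top\nabla^2\ell\,h\le4\|z\|_{\tilde{\mathbf Y}}^2.$$

Finally, (22) gives $\frac4{25}\|h\|_{\mathbf R}^2\le\|z\|_{\tilde{\mathbf Y}}^2\le\frac{64}9\|h\|_{\mathbf R}^2$. ■

Let $J^\ell_{\rm off}$ and $J^\ell_{\rm on}$ be the infima of

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\ell(\bar d+p(t))-\ell(\bar d)$$

over all schedules and over causal schedules, respectively, subject to (1), (2) and $|\bar d+p(t)|\le\bar P$.

*Theorem 2:* Assume (3), (4) and (21), and suppose that $|\xi(t)|\le\bar\xi$ almost surely. Suppose also that for some integer $n\ge1$,

$$(n-1)\bar\xi\le B,\qquad|\bar d|+\bar\xi+B/n\le\bar P.$$

Then

$$\tfrac1{16}\Phi(B)\le J^\ell_{\rm off}\le J^\ell_{\rm on}\le180\,C_0\gamma^4\Phi(B).$$

*Proof:* By Lemma 6, $\ell(\bar d+p)-\ell(\bar d)-\langle\nabla\ell(\bar d),p\rangle$ lies between $\frac1{16}\|p\|_{\mathbf R}^2$ and $15\|p\|_{\mathbf R}^2$. The linear term has zero long-run mean. The lower bound follows from Lemma 1.

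For the upper bound, take a causal schedule $(b^\circ,p^\circ)$ for the capacities $B/2$. By Theorem 1 and Lemma 2, the infimum of its quadratic cost is at most $12C_0\gamma^4\Phi(B)$. Extend the schedule by zero to $t\le0$, and set

$$p(t)=\frac1n\sum_{j=0}^{n-1}p^\circ(t-j).$$

By convexity, the quadratic cost does not increase. Telescoping (1) gives $|p(t)|\le\bar\xi+B/n$, so the ratings are respected. The new level is

$$b(t+1)=\frac1n\sum_{j=0}^{n-1}\Big(b^\circ(t+1-j)-\sum_{r=\max(1,t-j+1)}^t\xi(r)\Big).$$

Hence $|b(t+1)|\le B/2+(n-1)\bar\xi/2\le B$. ■

*Remark 4:* If $B=\beta\bar\xi$ for a scalar $\beta$, take $n=\lfloor\beta\rfloor+1$. The ratings $\bar P=|\bar d|+2\bar\xi$ then suffice, however large the batteries are.

## V. EXAMPLES AND CASE STUDIES

We return to the quadratic loss.

### A. A daily profile with random deviations

Replace $\bar d$ by a known bounded profile $d(t)$. Let $J_{\rm det}(B)$ be the minimum long-run loss when $\xi=0$. This is the deterministic scheduling problem of the kind studied in [1]. Let $L_{\rm off}$ and $L_{\rm on}$ be the minimum total losses with $\xi$ present.

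*Corollary 1:* Under (3) and (4), for $0<\epsilon\le1$,

$$J_{\rm det}(B)+\Phi(B)\le L_{\rm off}\le L_{\rm on}\le J_{\rm det}((1-\epsilon)B)+12C_0\gamma^4\epsilon^{-2}\Phi(B).$$

*Proof:* The expected loss of a schedule is the loss of its mean plus the expected loss of its centered part. The mean is feasible for the deterministic problem, and Lemma 1 applies to the centered part. This gives the lower bound.

For the upper bound, apply Theorem 1 with capacities $\epsilon B/2$ and subtract the mean of the resulting schedule. The centered levels are bounded by $\epsilon B$, and the cost does not increase. Add a deterministic schedule for $(1-\epsilon)B$, and apply Lemma 2. ■

### B. Feeders and grids

Let the demand be i.i.d. with covariance $\sigma^2\mathbf I$, and let every $B_i$ equal a number $B>0$. Let $\nu_l$ be the eigenvalues of $\mathbf Y$, and put $r=N^{-1}\operatorname{tr}\mathbf Y^{-1/2}$. Choose $\nu_*$ so that the eigenvalues $\nu_l\le\nu_*$ contribute at least half of this trace.

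*Corollary 2:* Suppose that $\mathbf Y$ has an orthonormal eigenbasis whose squared entries are all at most $\kappa/N$. Then

$$\frac{\sigma^4r^2}{80B^2}\le\frac{\Phi}N\le\frac{3\kappa\,\sigma^4r^2}{16B^2},$$

where the left inequality is asserted for $B^2\ge\sigma^2r\sqrt{\nu_*}$.

*Proof:* For a scalar $c$, direct integration gives

$$F(c\mathbf 1)=\sigma^2\sum_l\big(\nu_l(\nu_l+4c)\big)^{-1/2}.$$

For the lower bound take $c=80B^4/(\sigma^4r^2)$. Then $c\ge\nu_*$, so $F(c\mathbf 1)/N\ge\sigma^2r/(2\sqrt{5c})$. Subtracting $B^2/c$ gives the claim.

For the upper bound, let $c$ maximize $F(c\mathbf 1)-NB^2/c$, and call the maximum $\Phi_u$. Since $F(c\mathbf 1)\le N\sigma^2r/(2\sqrt c)$, we have $\Phi_u\le N\sigma^4r^2/(16B^2)$.

In (7), let $h$ run over the eigenvectors, and use the vectors $z$ that are optimal for $c\mathbf 1$. Each such $z$ is a multiple of $h$. For every $c'>0$ we obtain

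$$F(c')\le\Pi+\sum_iv_i/c_i',$$

with equality at $c'=c\mathbf 1$. Here $\Pi$ and $v_i$ do not depend on $c'$, and $v_i\le(\kappa/N)\sum_jv_j$. Optimality of $c$ gives $\sum_jv_j=NB^2$, and hence $\Pi=\Phi_u$. Therefore $\Phi(\sqrt\kappa B)\le\Phi_u$, and Lemma 2 finishes the proof. ■

Consider two networks with unit conductances.

- A feeder supplied at one end has $\kappa=2$ and $\nu_l\asymp(l/N)^2$, so $r\asymp\log(2N)$.
- An $n\times n$ grid surrounded by sources has $\kappa=4$ and eigenvalues of order $(l_1^2+l_2^2)/n^2$, so $r\asymp1$.

In both cases $\nu_*$ can be chosen with $r\sqrt{\nu_*}$ bounded by an absolute constant. Since $\Phi$ is nonincreasing in $B$, Theorem 1 and Corollary 2 give Table I. The entries hold both with and without forecasts, and the implied constants depend only on $\gamma$.

TABLE I. MINIMUM LOSS PER BUS DUE TO FLUCTUATIONS.

| Network | No storage | Storage with $B\ge\sigma$ |
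|---|---|---|
| Feeder | $\Theta(\sigma^2N)$ | $\Theta(\sigma^4\log^2(2N)/B^2)$ |
| Square grid | $\Theta(\sigma^2\log(2N))$ | $\Theta(\sigma^4/B^2)$ |

The feeder entry is a causal, quadratic-cost analogue of Shor's matching theorem, in which displacement along one axis is uniformly bounded; see [12].

## VI. CONCLUSION

For lossless batteries and autoregressive subgaussian demand, the mean-square relaxation (6) determines the minimum quadratic loss of every resistive network up to a constant factor. Neither the hard battery limits nor the lack of forecasts changes its order. The proof superposes static OPF problems over time scales and controls them through the maximum principle of the network. For bounded demand under a loading condition, the same formula governs the exact nonlinear loss.

The constant obtained here is far too large to use as a design margin, and its best value is open. Binding voltage and line limits, and conversion losses in the batteries, are not covered.
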